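# A Short Proof of the Existence of Nash Equilibria in Generalized Noncooperative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tinh proved that a generalized game with at most countably many players has a weakly Nash equilibrium under the following assumptions: the strategy sets are nonempty, convex, compact and finite dimensional; the constraint maps are continuous with nonempty closed convex values; and the vector losses are continuous, and quasiconvex in the player's own strategy, with respect to a proper convex cone with nonempty interior. We prove this theorem, together with its Pareto version, by applying Brouwer's theorem to one explicit map. The proof allows any set of players and needs no scalarization, selection theorem or fixed point theorem for set-valued maps.

*Keywords:* Generalized games, Nash equilibria, vector optimization, nearest point map, Brouwer's fixed point theorem.

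## 1. Introduction

In a generalized game $(X_i,\alpha_i,f_i)_{i\in I}$, each player $i$ picks a strategy $x_i\in X_i$. The profile $x\in X:=\prod_{i\in I}X_i$ determines both his loss $f_i(x)$ and the set $\alpha_i(x)\subset X_i$ of strategies available to him. An equilibrium is a profile at which every player uses an available strategy and has no better one available. By a classical theorem going back to Debreu [4] (see [7, Theorem 4.3.1]), a game with finitely many players and real losses has an equilibrium provided that

i) each $X_i$ is a nonempty convex compact set in a Euclidean space,

ii) each $f_i$ is continuous, and quasiconvex in $x_i$,

iii) each $\alpha_i$ is continuous with nonempty closed convex values.

Tinh [12, Theorem 3.3] obtained the corresponding result for countably many players whose losses lie in a topological vector space ordered by a cone. His proof enlarges the constraint maps by a paracompactness argument, glues them to the maps of feasible improvements, and invokes a fixed point theorem for families of lower semicontinuous set-valued maps [5].

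Two shorter routes can be assembled from known results. One is to scalarize the losses by a nonlinear monotone function (see [8]) and then apply Berge's maximum theorem and the Kakutani–Fan–Glicksberg theorem to the best reply map. The other is to check the hypotheses of an existence theorem for abstract economies, such as that of Shafer and Sonnenschein [10] or its extensions (see [11]). Both routes rest on an existence theorem for set-valued maps.

The aim of this note is to go directly from Brouwer's theorem to the equilibrium. The argument has three steps.

a) Projecting a fixed strategy onto $\alpha_i(x)$ gives an available strategy that depends continuously on $x$.

b) By compactness, it is enough to treat finitely many players, each with finitely many such test strategies.

c) Each of these players averages the projection of his current strategy with those test strategies that improve on the current one. At a fixed point the current strategy is available and no test strategy improves on it.

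The ingredients have earlier sources. The average in c) is modelled on Nash's map for finite games [9]. Its weights are distances to closed sets, as in the familiar derivation of KKM-type statements from Brouwer's theorem (see, e.g., [3, Proposition 3.1]); distances also encode preferences in [10]. Projection onto a moving constraint set is a standard device for quasi-variational inequalities [2]. Geanakoplos [6] derived equilibria of concave games from Brouwer's theorem by a different method, penalized optimization. What we contribute is the combination a)–c), which handles moving constraints, quasiconvexity and vector losses in a single formula. The claim of the note is this proof, not a new existence theorem.

Sec. 2 fixes the terminology. Sec. 3 proves the main theorem and shows that the same formula gives the second existence theorem of [12]. No result of [12] is assumed.

## 2. Preliminaries

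Throughout, $Y$ is a real topological vector space and $C\subsetneq Y$ is a convex cone with nonempty interior. Cones contain $0$, but need not be closed or pointed. We write $a\preceq b$ for $b-a\in C$, and $a\ll b$ for $b-a\in\operatorname{int}C$. We shall use the relations

$$C+\operatorname{int}C\subset\operatorname{int}C,\qquad t\operatorname{int}C\subset\operatorname{int}C\ \ (t>0),\qquad 0\notin\operatorname{int}C. \tag{1}$$

The first two hold because their left sides are open subsets of $C$. The third holds because a cone containing a neighborhood of $0$ is the whole space.

**Definition 2.1.** The cone $C$ satisfies *condition* $(*)$ if $C\setminus\{0\}\subset\operatorname{int}K$ for some convex cone $K\subsetneq Y$.

**Definition 2.2.** Let $D$ be a convex subset of a real topological vector space. With respect to $C$, a function $f:D\to Y$ is

i) *continuous* if, for each $x\in D$ and each neighborhood $V$ of $f(x)$, we have $f(x')\in(V+C)\cap(V-C)$ for all $x'\in D$ near $x$;

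ii) *convex* if $f(\lambda x+(1-\lambda)y)\preceq\lambda f(x)+(1-\lambda)f(y)$ for all $x,y\in D$ and $\lambda\in[0,1]$;

iii) *quasiconvex* if $\{x\in D\mid f(x)\preceq a\}$ is convex for every $a\in Y$.

Convex functions are quasiconvex. Properties i) and ii) persist when the cone is enlarged.

**Definition 2.3.** A set-valued map $\alpha$ with nonempty values is *continuous* if, for every open set $V$, both $\{x\mid\alpha(x)\subset V\}$ and $\{x\mid\alpha(x)\cap V\ne\emptyset\}$ are open.

Besides the compactness of products of compact spaces, the only nonelementary tool is the following.

**Proposition 2.4.** (Brouwer [1]) *Every continuous map of a nonempty convex compact subset of a finite dimensional Euclidean space into itself has a fixed point.*

## 3. Existence of Nash Equilibria and Applications

Let $\Omega=(X_i,\alpha_i,f_i)_{i\in I}$ be a generalized game, where $I$ is any nonempty set, each $X_i$ is a convex subset of a real topological vector space, $X$ carries the product topology, and $f_i:X\to Y$. The profile obtained from $x$ by substituting $y\in X_i$ for $x_i$ is written $(x^i,y)$. The strict improvements of player $i$ form the set

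$$P_i(x):=\{y\in X_i\mid f_i(x^i,y)\ll f_i(x)\}.$$

**Definition 3.1.** ([12, Definition 3.2]) Let $x\in X$ satisfy $x_i\in\alpha_i(x)$ for all $i\in I$. Then $x$ is

i) a *weakly Nash equilibrium* if $\alpha_i(x)\cap P_i(x)=\emptyset$ for all $i\in I$;

ii) a *Nash equilibrium* if, for all $i\in I$ and $y\in\alpha_i(x)$, the relation $f_i(x^i,y)\preceq f_i(x)$ implies $f_i(x)\preceq f_i(x^i,y)$.

For finite or countable $I$, the next statement is [12, Theorem 3.3].

**Theorem 3.2.** *Suppose that, for every $i\in I$,*

i) *$X_i$ is a nonempty convex compact subset of a finite dimensional Euclidean space,*

ii) *with respect to $C$, the function $f_i$ is continuous, and quasiconvex in $x_i$,*

iii) *$\alpha_i$ is continuous, with nonempty closed convex values.*

*Then $\Omega$ has a weakly Nash equilibrium. If moreover $C$ satisfies $(*)$ and every $f_i$ is convex in $x_i$, then $\Omega$ has a Nash equilibrium.*

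We first record two elementary facts. The first corresponds to Lemmas 2.9 and 3.5 of [12], and the second is standard.

**Lemma 3.3.** *Under assumption* ii) *alone, the graph of $P_i$ is open in $X\times X_i$, and $x_i\notin\operatorname{co}P_i(x)$ for every $x\in X$.*

*Proof.* For $m\in Y$, the sets $\{x\mid m\ll f_i(x)\}$ and $\{x\mid f_i(x)\ll m\}$ are open: take $V=m\pm\operatorname{int}C$ in Definition 2.2 and use (1). If $a\ll b$, then $a\ll\frac12(a+b)\ll b$. Hence the graph of $P_i$ is the union, over $m\in Y$, of the open sets $\{(x,y)\mid f_i(x^i,y)\ll m\ll f_i(x)\}$.

Suppose $x_i$ is a convex combination of $y_1,\dots,y_n\in P_i(x)$, and fix $e\in\operatorname{int}C$. For small $t>0$ we have $f_i(x^i,y_k)\preceq f_i(x)-te$ for all $k$. Quasiconvexity gives $f_i(x)\preceq f_i(x)-te$. Thus $-te\in C$ and $0=-te+te\in\operatorname{int}C$, contrary to (1). ∎

**Lemma 3.4.** *Under assumptions* i) *and* iii), *let $p_i(x,y)$ be the unique point of $\alpha_i(x)$ nearest to $y$. Then $p_i:X\times X_i\to X_i$ is continuous.*

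*Proof.* Let $(x_\nu,y_\nu)\to(x,y)$ be a convergent net and put $p:=p_i(x,y)$. Since $X_i$ is compact, it suffices to show that every cluster point $q$ of $p_i(x_\nu,y_\nu)$ equals $p$. Let $\varepsilon>0$. Eventually $\alpha_i(x_\nu)$ lies in the open $\varepsilon$-neighborhood of $\alpha_i(x)$ and meets the open $\varepsilon$-ball about $p$. Hence

$$\operatorname{dist}(q,\alpha_i(x))\le\varepsilon,\qquad \|y-q\|\le\|y-p\|+\varepsilon.$$

As $\varepsilon$ is arbitrary and $\alpha_i(x)$ is closed, $q$ is a point of $\alpha_i(x)$ nearest to $y$. So $q=p$. ∎

*Proof of Theorem 3.2.* For $i\in I$ and $y\in X_i$, put

$$F_i:=\{x\in X\mid p_i(x,x_i)=x_i\},\qquad Z_{i,y}:=\{x\in X\mid p_i(x,y)\notin P_i(x)\}.$$

These sets are closed by the two lemmas. A point $x$ lying in all of them is a weakly Nash equilibrium, because $p_i(x,\cdot)$ maps $X_i$ onto $\alpha_i(x)$. Since $X$ is compact, it suffices to find a point common to the sets $F_i$ and $Z_{i,y}$ with $i\in J$ and $y\in S_i$, where $J\subset I$ and $S_i\subset X_i$ are finite and nonempty.

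Fix the strategies of the players outside $J$ arbitrarily, and identify the resulting set $X'\subset X$ of profiles with $\prod_{i\in J}X_i$. For $x\in X'$ let

$$w_{i,y}(x):=\operatorname{dist}(x,Z_{i,y}\cap X'),$$

with the convention $\operatorname{dist}(x,\emptyset)=1$. This function is continuous and nonnegative, and it is positive exactly when $p_i(x,y)\in P_i(x)$. Define

$$T_i(x):=\frac{p_i(x,x_i)+\sum_{y\in S_i}w_{i,y}(x)\,p_i(x,y)}{1+\sum_{y\in S_i}w_{i,y}(x)},\qquad i\in J. \tag{2}$$

Since $\alpha_i(x)$ is convex, $T_i(x)\in\alpha_i(x)$. Thus $T=(T_i)_{i\in J}$ maps $X'$ continuously into itself, and by Proposition 2.4 it has a fixed point $x$.

Let $i\in J$. Then $x_i=T_i(x)\in\alpha_i(x)$, so $p_i(x,x_i)=x_i$, that is, $x\in F_i$. Formula (2) now reduces to

$$\Big(\sum_{y\in S_i}w_{i,y}(x)\Big)x_i=\sum_{y\in S_i}w_{i,y}(x)\,p_i(x,y). \tag{3}$$

If some weight were positive, (3) would give $x_i\in\operatorname{co}P_i(x)$, which Lemma 3.3 excludes. So all the weights vanish, and $x\in Z_{i,y}$ for every $y\in S_i$. This proves the first assertion.

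For the second we enlarge the cone, as in [12]. Take $K$ from $(*)$. Since $C\subset K$, each $f_i$ is continuous, and convex in $x_i$, with respect to $K$. By the first assertion there is a weakly Nash equilibrium $x$ with respect to $K$. For $y\in\alpha_i(x)$, the vector $f_i(x)-f_i(x^i,y)$ lies outside $\operatorname{int}K$, so it belongs to $C$ only if it is $0$. Hence $x$ is a Nash equilibrium with respect to $C$. ∎

The choice $\alpha_i(x)\equiv X_i$ covers games without constraints. With a single player it gives the application to vector optimization in [12, Corollary 3.10].

**Corollary 3.5.** *Let $X$ be a nonempty convex compact subset of a finite dimensional Euclidean space, and let $f:X\to Y$ be continuous and quasiconvex with respect to $C$. Then there is $x\in X$ such that no $y\in X$ satisfies $f(y)\ll f(x)$. If $f$ is convex and $C$ satisfies $(*)$, then $f(X)$ has a Pareto-minimal point.*

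Formula (2) also proves [12, Theorem 3.11], which concerns infinite dimensional strategy sets. Here the projections can be dropped, and the local convexity assumed in [12] is not used.

**Theorem 3.6.** *Suppose that, for every $i\in I$,*

i) *$X_i$ is a nonempty convex subset of a real Hausdorff topological vector space,*

ii) *with respect to $C$, the function $f_i$ is continuous, and quasiconvex in $x_i$,*

iii) *$\{x\in L\mid y\in\alpha_i(x)\}$ is open in $L$ for every $y\in X_i$ and every nonempty convex compact $L\subset X$.*

*Suppose also that there is $\bar x\in X$ for which the sets $D_i:=\{y\in X_i\mid f_i(\bar x^i,y)\preceq f_i(\bar x)\}$ are compact and*

$$P_i(x)\subset D_i,\quad x_i\in\alpha_i(x)\qquad\text{for all } i\in I,\ x\in D:=\prod_{j\in I}D_j.$$

*Then $\Omega$ has a weakly Nash equilibrium.*

*Proof.* The set $D$ is convex and compact, and contains $\bar x$. By iii) and Lemma 3.3, the sets

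$$Z_{i,y}:=\{x\in D\mid y\notin\alpha_i(x)\cap P_i(x)\},\qquad i\in I,\ y\in D_i,$$

are closed in $D$. By the last hypothesis, any point common to all of them is a weakly Nash equilibrium. So it again suffices to consider $i\in J$ and $y\in S_i$, with $J\subset I$ and $S_i\subset D_i$ finite and nonempty.

Let $X'\subset D$ consist of the profiles with $x_i\in\operatorname{co}S_i$ for $i\in J$ and $x_j=\bar x_j$ for $j\notin J$. The spaces being Hausdorff, $X'$ is a finite dimensional polytope with its Euclidean topology. Define $w_{i,y}$ as before, and define $T:X'\to X'$ by (2) with $p_i(x,y):=y$. At a fixed point $x$ of $T$, equation (3) holds, and every $y\in S_i$ of positive weight belongs to $P_i(x)$. By Lemma 3.3 all the weights vanish, so $x\in Z_{i,y}$ for all $i\in J$ and $y\in S_i$. ∎
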